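\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\R{\mathbb{R}}
\newcommand{\tp}{^{\top}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sh}{^{\sharp}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{Sharp dimension-free eigenvalue decay for the Lyapunov equation in companion form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ solve the Lyapunov equation $XA+A\tp X=-Q$, where $A$ is a real Hurwitz matrix in controller companion form and $Q$ is real and positive semidefinite. It was recently proved that $X$ is entrywise nonnegative, as conjectured by Fortuna. We show that the companion form also forces the eigenvalues of $X$ to decay geometrically, at a rate independent of the dimension, of the spectrum of $A$, and of $Q$, which may have full rank. Precisely, $\lambda_k(X)\le\lambda_1(X)/\Gamma_k$, where $\Gamma_k$ is the least condition number of a real positive definite Hankel matrix of order $k$. By a theorem of Beckermann, $\Gamma_k^{1/k}\to3.2099\ldots$ The constant $\Gamma_k$ is the best possible for each $k$, in each dimension $n\ge k$. The same bound holds for the stabilizing solution of the regulator Riccati equation of any single-input plant in controller form, and it is sharp for each such plant. With two inputs there is no dimension-free decay. The proof reflects the zeros of polynomials into the left half-plane, an operation which also gives a short proof of Fortuna's conjecture.
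\end{abstract}

\section{Introduction}

A conjecture of L.~Fortuna, recorded in \cite{Ferrante}, predicted that a state matrix in companion form imposes a sign pattern on the solution of the Lyapunov equation, whatever its stable spectrum and whatever the semidefinite forcing. This paper shows that the same hypotheses impose a strong constraint on the eigenvalues of the solution, and finds the best constants in that constraint.

Consider a real monic polynomial $a(s)=s^n+a_{n-1}s^{n-1}+\dots+a_0$ and its companion matrix
\begin{equation}\label{compA}
A:=\begin{bmatrix}
0&1&&0\\
\vdots&\ddots&\ddots&\\
0&\dots&0&1\\
-a_0&-a_1&\dots&-a_{n-1}
\end{bmatrix}.
\end{equation}
In this paper a companion matrix is always a real matrix of this form. If $A$ is Hurwitz and $Q=Q\tp\in\R^{n\times n}$ is positive semidefinite, the equation
\begin{equation}\label{lyap}
XA+A\tp X=-Q
\end{equation}
has a unique solution $X\succeq0$. We denote its eigenvalues by $\lambda_1(X)\ge\dots\ge\lambda_n(X)$.

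Fortuna's conjecture states that all entries of $X$ are nonnegative. Ferrante \cite{Ferrante} proved it for $A$ with real spectrum, using the Cauchy-like matrices of \cite{FerranteCauchy}. He also proved, for real spectrum and a special class of rank-one $Q$, that $X$ is totally positive. Wang, Colaneri and Chen \cite{WCC} then proved the conjecture in general. Entrywise and total positivity are the hypotheses of the classical theorems of Perron and of Gantmacher and Krein on the separation of eigenvalues. These results therefore suggest a quantitative question: by how much must $\lambda_1(X)$ dominate the other eigenvalues?

The ratio $\lambda_k(X)/\lambda_1(X)$ is the relative error, in the spectral norm, of the best approximation of $X$ of rank less than $k$. It has been studied extensively because of its role in model reduction and in low-rank solvers; see \cite{Penzl,ASZ,BES,BT,TW}, and \cite{MR} for condition numbers in discrete time. The geometric decay bounds in this literature assume that $Q$ has low rank, or that its own eigenvalues decay, and their rates depend on the spectrum or the numerical range of $A$. For general $A$ some assumption on $Q$ is unavoidable, since $A=-I/2$ gives $X=Q$. We prove that for companion matrices none is needed.

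Let $\Gamma_k$ be the minimum of the spectral condition number over all real positive definite Hankel matrices of order $k$. Beckermann \cite{Beckermann} proved that
\begin{equation}\label{beck}
\frac{\gamma^{k-1}}{16k}\le\Gamma_k\le\frac{\gamma^k}{2}\quad(k\ge3),
\qquad \gamma:=e^{4G/\pi}=3.2099\ldots,
\end{equation}
where $G$ is Catalan's constant. The first values are $\Gamma_1=\Gamma_2=1$, $\Gamma_3=3$ and $\Gamma_4=3+2\sqrt2$ (see Remark~\ref{rem-values}). Our main result is the following.

\begin{theorem}\label{main}
Let $A$ be a Hurwitz companion matrix of order $n$, let $Q\succeq0$ be real, and let $X$ solve \eqref{lyap}. Then
\begin{equation}\label{decay}
\lambda_k(X)\le\frac{\lambda_1(X)}{\Gamma_k},\qquad k=1,\dots,n.
\end{equation}
For each $n$ and each $k\le n$, the supremum of $\lambda_k(X)/\lambda_1(X)$ over all such $A$ and all $Q\succ0$ equals $1/\Gamma_k$. For $k=n$, equality in \eqref{decay} is attained for some $A$ and some $Q$ of rank one.
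\end{theorem}

\begin{corollary}\label{cor-rank}
Under the assumptions of Theorem~\ref{main},
\[
\lambda_k(X)\le16k\,\gamma^{1-k}\lambda_1(X),\qquad \tr X\le3\lambda_1(X).
\]
In particular, for $0<\varepsilon\le1/2$, the number of eigenvalues larger than $\varepsilon\lambda_1(X)$ is at most an absolute constant times $\log(1/\varepsilon)$.
\end{corollary}

For instance, in any dimension, and even for $Q=I$, at most $38$ eigenvalues of $X$ exceed $10^{-16}\lambda_1(X)$.

\begin{remark}
When $X\succ0$, the inverse of $X$ need not be a Hankel matrix, even up to signs, and it need not have low displacement rank. Indeed, for fixed $A$ the solutions with $Q\succ0$ fill an open subset of the symmetric matrices. Notice also that \eqref{decay} compares a problem of order $n$ with a Hankel problem of order $k$. By contrast, the bound of Beckermann and Townsend \cite{BT} for positive definite Hankel matrices of order $n$ has the form $\lambda_k/\lambda_1\le C\rho^{-k/\log n}$ and depends on the dimension.
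\end{remark}

According to \cite{Ferrante}, Fortuna's question came from the optimal regulator. In Section~\ref{sec-reg} we show that \eqref{decay} holds, and is sharp, for the Riccati equation of every single-input plant in controller form. We also deduce the exponential growth rate of the least transient peak of a Hurwitz companion matrix, and we show that the decay fails with two inputs.

\section{Problem simplification}

The purpose of this section is to remove $A$ and $Q$ from the problem.

First, it suffices to prove \eqref{decay} for $Q\succ0$. Indeed, we may replace $Q$ by $Q+\varepsilon I$ and let $\varepsilon\to0$, since $X$ depends linearly on $Q$. When $Q\succ0$ we have $X\succ0$, and $P:=X^{-1}$ satisfies
\begin{equation}\label{dual}
AP+PA\tp=-PQP\prec0.
\end{equation}

Second, we read vectors as polynomials. Let $\cP_n$ be the space of real polynomials of degree less than $n$. We identify $f(s)=\sum_if_is^i\in\cP_n$ with the vector $[f_0\ \dots\ f_{n-1}]\tp$, so that the canonical vectors $e_1,\dots,e_n$ correspond to $1,\dots,s^{n-1}$. We write $\|f\|$ for the Euclidean norm of the coefficients, and
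\[
\langle f,g\rangle_P:=f\tp Pg,\qquad \|f\|_P^2:=f\tp Pf.
\]
For every companion matrix $A$ and every $f\in\cP_{n-1}$ we have $A\tp f=sf$. Hence
\begin{equation}\label{shift}
f\tp(AP+PA\tp)f=2\langle sf,f\rangle_P,\qquad f\in\cP_{n-1}.
\end{equation}

\begin{definition}
A real positive definite matrix $P$ of order $n$ is \emph{dissipative} if $\langle sf,f\rangle_P\le0$ for all $f\in\cP_{n-1}$. It is \emph{strictly dissipative} if the inequality is strict for $f\ne0$, and \emph{lossless} if equality always holds.
\end{definition}

By \eqref{dual} and \eqref{shift}, $X^{-1}$ is strictly dissipative. In particular, strictly dissipative matrices exist in every order. Inequality \eqref{decay} is now reduced to the following statement.

\begin{proposition}\label{prop-diss}
If $P$ is dissipative, with eigenvalues $\mu_1\le\dots\le\mu_n$, then $\mu_k\ge\Gamma_k\mu_1$ for $k=1,\dots,n$.
\end{proposition}

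We shall use several times the following form of Finsler's lemma, which follows by taking a Schur complement: if $M\succeq0$ and the symmetric matrix $N$ is positive definite on $\ker M$, then $tM+N\succ0$ for all large $t$.

\section{Preliminaries}

\subsection{Reflection of zeros}

Our basic tool is the classical minimum-phase spectral factor.

\begin{definition}
Let $f$ be a nonzero real polynomial. Its \emph{reflection} $f\sh$ is obtained by replacing each zero $z$ with $\re z>0$ by $-\bar z$, and the leading coefficient by its absolute value.
\end{definition}

Clearly $(fg)\sh=f\sh g\sh$, and $|f\sh(\ii\omega)|=|f(\ii\omega)|$ for real $\omega$. The reflection of $f(s)f(-s)$ is $(f\sh)^2$, so $f\sh$ is determined by the function $|f(\ii\omega)|^2$. Up to a constant, $f$ is a product of real factors
\begin{equation}\label{factors}
s+b\qquad\text{and}\qquad s^2+bs+c\quad(c>0),
\end{equation}
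and reflection replaces $b$ by $|b|$ in each of them.

\begin{lemma}\label{lem-reflect}
Let $0\ne f\in\cP_n$.
\begin{enumerate}
\item[(i)] $|f_i|\le f\sh_i$ for all $i$.
\item[(ii)] If $P$ is dissipative, then $\|f\sh\|_P\le\|f\|_P$. Equality holds if $P$ is lossless.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) holds for the factors \eqref{factors} and is preserved by products.

For (ii), extend $\langle\cdot,\cdot\rangle_P$ to a Hermitian inner product on complex polynomials. If $g=g_1+\ii g_2$ with $g_1,g_2\in\cP_{n-1}$, then
\[
\re\langle sg,g\rangle_P=\langle sg_1,g_1\rangle_P+\langle sg_2,g_2\rangle_P\le0.
\]
For $\re z>0$ it follows that
\[
\|(s+\bar z)g\|_P^2-\|(s-z)g\|_P^2=4(\re z)\re\langle sg,g\rangle_P\le0,
\]
with equality in the lossless case. It remains to reflect the zeros one at a time.
\end{proof}

\begin{remark}
Lemma~\ref{lem-reflect} already gives another proof of Fortuna's conjecture, that is, of the main theorem of \cite{WCC}. Let $Q\succ0$ and $P=X^{-1}$. The column $Xe_l$ is the unique minimizer of $\|f\|_P^2-2e_l\tp f$, and reflection does not increase this function. Hence $Xe_l=(Xe_l)\sh$, which has nonnegative entries. The case $Q\succeq0$ follows by continuity. Deducing the positivity of a kernel from majorants of no larger norm is an idea of Aronszajn and Smith \cite{AS}. In the lossless case, part (ii) is the reflection axiom for de Branges spaces \cite{deBranges}.
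\end{remark}

To prove Theorem~\ref{main} we must show that reflection greatly increases the Euclidean norm on a whole subspace of codimension $k-1$. We do this on the unit circle. For a real polynomial $f$, let $\Phi_f(x)$ be the polynomial defined by $\Phi_f(\cos\theta)=|f(e^{\ii\theta})|^2$. For a function $\psi$ of $x\in[-1,1]$, put
\[
E[\psi]:=\frac1\pi\int_0^\pi\psi(\cos\theta)\,d\theta.
\]
Then $\Phi_{fg}=\Phi_f\Phi_g$ and, by Parseval's identity, $\|f\|^2=E[\Phi_f]$.

\begin{lemma}\label{lem-circle}
Let $f$ be a nonzero real polynomial.
\begin{enumerate}
\item[(i)] Each coefficient of $\Phi_{f\sh}$ is at least the absolute value of the corresponding coefficient of $\Phi_f$.
\item[(ii)] $\Phi_{f\sh}(-x)\le\min\{\Phi_f(x),\Phi_f(-x)\}$ for $0\le x\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the two factors in \eqref{factors}, the polynomial $\Phi$ is respectively
\[
1+b^2+2bx\qquad\text{and}\qquad b^2+(1-c)^2+2b(1+c)x+4cx^2.
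\]
Both claims are evident for these polynomials, which are nonnegative on $[-1,1]$. Both are preserved by products.
\end{proof}

\subsection{An extremal polynomial}

For a finite real sequence $u=(u_0,\dots,u_d)$ we write
\[
\varphi_u(s):=\sum_{i=0}^d(-1)^iu_is^{2i},\qquad
u_*:=\min_iu_i,\qquad \sigma(u):=\sum_{i=0}^du_i.
\]
We call $u$ \emph{convex} if $2u_i\le u_{i-1}+u_{i+1}$ for $0<i<d$.

\begin{lemma}\label{lem-extremal}
Let $k\ge2$ and $\Gamma:=\Gamma_k$. There is a lossless matrix of order $k$ with smallest eigenvalue $1$ and largest eigenvalue $\Gamma$. Moreover, there is a nonzero polynomial $p=\varphi_u+s\varphi_v\in\cP_k$ such that
\begin{equation}\label{ratio}
\|p\sh\|^2=\Gamma\|p\|^2,
\end{equation}
where the sequences $u$ and $v$ are nonnegative and convex (one may vanish) and satisfy
\begin{equation}\label{floor}
\Gamma u_*\ge\sigma(u),\qquad \Gamma v_*\ge\sigma(v).
\end{equation}
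\end{lemma}

\begin{proof}
In this proof rows and columns are numbered from $0$ to $k-1$.

\emph{The optimal matrix.} For $m=(m_0,\dots,m_{k-1})\in\R^k$ define the symmetric matrix $L(m)$ by
\[
L(m)_{ij}:=\begin{cases}(-1)^{(i-j)/2}m_{(i+j)/2},&i+j\text{ even},\\0,&i+j\text{ odd}.\end{cases}
\]
Expanding $|f(\ii\omega)|^2$, we see that for $f\in\cP_k$
\begin{equation}\label{functional}
|f(\ii\omega)|^2=\sum_{l=0}^{k-1}c_l\omega^{2l}
\quad\Longrightarrow\quad
f\tp L(m)f=\sum_{l=0}^{k-1}m_lc_l.
\end{equation}
The polynomials $(s+1)f$ and $(s-1)f$ have the same modulus on the imaginary axis. By polarization, $L(m)$ is therefore lossless whenever it is positive definite.

Let $D:=\diag((-1)^{\lfloor i/2\rfloor})$. The matrices $DL(m)D$ are exactly the Hankel matrices whose entries vanish for $i+j$ odd. By compactness there is a Hankel matrix $H$ with $I\preceq H\preceq\Gamma I$. Averaging $H$ with its conjugate by $\diag((-1)^i)$ preserves these inequalities and cancels the entries with $i+j$ odd. Thus there is a matrix $P=L(m)$ with $I\preceq P\preceq\Gamma I$. By the definition of $\Gamma$, no positive definite $L(m')$ has condition number less than $\Gamma$. In particular, $1$ and $\Gamma$ are eigenvalues of $P$.

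We have $m_l=P_{ll}\ge1$ for all $l$. The principal minor of $P$ with indices $l-1,l+1$ gives $m_l^2\le m_{l-1}m_{l+1}$, so $m$ is convex.

\emph{The extreme eigenspaces.} Let $V_1$ and $V_\Gamma$ be the eigenspaces of $P$ for $1$ and $\Gamma$. Each is the orthogonal sum of a subspace of even polynomials and a subspace of odd polynomials. We claim that these four subspaces have dimension at most one.

The polynomials $\varphi_u$ and $s\varphi_v$, with $u$ of length $\lceil k/2\rceil$ and $v$ of length $\lfloor k/2\rfloor$, belong to $V_\Gamma$ exactly when
\begin{equation}\label{perron}
\Gamma u_i=\sum_jm_{i+j}u_j,\qquad \Gamma v_i=\sum_jm_{i+j+1}v_j,
\end{equation}
respectively. The two matrices in \eqref{perron} have positive entries and spectrum in $[1,\Gamma]$. By Perron's theorem, each solution space is either zero or spanned by a positive vector. This proves the claim for $V_\Gamma$. Since $m$ is convex and $m_l\ge1$, we also see from \eqref{perron} that nonnegative solutions $u,v$ are convex and satisfy \eqref{floor}.

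Suppose that the even or the odd part of $V_1$ has dimension at least two. Then it contains a nonzero $f$ with $f(1)=0$, say $f=(s-1)g$. The polynomial $f\sh=(s+1)g\sh$ has two consecutive positive coefficients, whereas $f$ is even or odd. Lemma~\ref{lem-reflect} gives
\[
\|f\sh\|>\|f\|=\|f\|_P=\|f\sh\|_P,
\]
which contradicts $P\succeq I$. The claim is proved.

\emph{The optimality condition.} For $\mu\in\{1,\Gamma\}$, consider the set of even polynomials in $\omega$
\[
\Sigma_\mu:=\{\,|f(\ii\omega)|^2:\ f\in V_\mu,\ \|f\|_P=1\,\}.
\]
If $f_{\rm e}$ is even, $f_{\rm o}$ is odd, and $\alpha,\beta$ are real, then
\[
|(\alpha f_{\rm e}+\beta f_{\rm o})(\ii\omega)|^2=\alpha^2|f_{\rm e}(\ii\omega)|^2+\beta^2|f_{\rm o}(\ii\omega)|^2.
\]
By the claim, each $\Sigma_\mu$ is thus a closed segment or a point.

Suppose that $\Sigma_1$ and $\Sigma_\Gamma$ are disjoint. Then a linear functional separates them strictly. By \eqref{functional}, there are $m'\in\R^k$ and $c\in\R$ such that $N:=L(m')-cP$ is positive definite on $V_1$ and negative definite on $V_\Gamma$. Finsler's lemma gives $I\prec P+\varepsilon N\prec\Gamma I$ for small $\varepsilon>0$. This contradicts the minimality of $\Gamma$.

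Hence there are $p\in V_\Gamma$ and $y\in V_1$ with $\|p\|_P=\|y\|_P=1$ and $|p(\ii\omega)|=|y(\ii\omega)|$ for all $\omega$. Then $p\sh=y\sh$, and
\[
1=\|y\|^2\le\|y\sh\|^2\le\|y\sh\|_P^2=1=\Gamma\|p\|^2.
\]
This is \eqref{ratio}. Finally, changing the sign of the even or of the odd part of $p$ affects none of these properties. We may therefore take $p=\varphi_u+s\varphi_v$ with $u$ and $v$ nonnegative solutions of \eqref{perron}.
\end{proof}

\begin{remark}\label{rem-values}
For the matrix $P$ above and any nonzero $f\in\cP_k$, we have $\|f\sh\|^2\le\|f\sh\|_P^2=\|f\|_P^2\le\Gamma_k\|f\|^2$. Together with \eqref{ratio}, this gives
\begin{equation}\label{variational}
\Gamma_k=\max_{0\ne f\in\cP_k}\frac{\|f\sh\|^2}{\|f\|^2}.
\end{equation}
The polynomials $1-s^2$, $(s+1)(s^2-\sqrt2s+1)$ and $1+s^4$ show that $\Gamma_3\ge3$, $\Gamma_4\ge3+2\sqrt2$ and $\Gamma_k\ge17$ for $k\ge5$. The first two bounds are the condition numbers of $L(2,1,2)$ and $L(3,1,1,3)$, so they are equalities.
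\end{remark}

\subsection{Two moment inequalities}

We next prepare a comparison between the moments of $\Phi_p$ and those of $\Phi_{p\sh}$. For integers $j,l\ge0$ let
\[
w_j(l):=\frac1\pi\int_0^\pi|\cos\theta|^j\cos(2l\theta)\,d\theta.
\]
Integrating the derivative of $\cos^{j+1}\theta\,\sin((2l+1)\theta)$ over $[-\pi/2,\pi/2]$ gives
\begin{equation}\label{rec}
w_j(l+1)=\frac{j-2l}{j+2l+2}\,w_j(l).
\end{equation}
In particular $w_j(0)>0$, $w_j(1)\ge0$, and $|w_j(l)|$ is nonincreasing in $l$.

\begin{lemma}\label{lem-lower}
If $h$ is the reflection of a nonzero real polynomial, then for every integer $j\ge0$
\[
E[\Phi_h|x|^j]\ge w_j(0)\|h\|^2+w_j(1)\bigl(\|h\|^2-|h(\ii)|^2\bigr).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem-circle}, $\Phi_h=\sum_lc_lx^l$ with all $c_l\ge0$. Also $c_0=|h(\ii)|^2$. The odd powers contribute neither to $E[\Phi_h|x|^j]$ nor to $E[\Phi_h]=\|h\|^2$.

Let $l\ge2$ be even. The functional $\psi\mapsto E[2x^2\psi]$ is the expectation for a probability measure, and $|x|^{l-2}$ and $|x|^j$ are nondecreasing functions of $|x|$. Chebyshev's integral inequality gives
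\[
E[x^l|x|^j]\ge E[x^l]\,E[2x^2|x|^j]=E[x^l]\bigl(w_j(0)+w_j(1)\bigr).
\]
Multiplying by $c_l$, summing, and adding the term $l=0$, we obtain
\[
E[\Phi_h|x|^j]\ge c_0w_j(0)+(\|h\|^2-c_0)\bigl(w_j(0)+w_j(1)\bigr).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem-upper}
If $u=(u_0,\dots,u_d)$ is nonnegative and convex, then for every integer $j\ge0$
\[
E[\Phi_{\varphi_u}|x|^j]\le w_j(0)\|u\|^2+w_j(1)\bigl(\|u\|^2-u_*\sigma(u)\bigr).
\]
\end{lemma}

\begin{proof}
Put $\kappa_l:=(-1)^lw_j(l)$, and consider the symmetric bilinear form
\[
S(y,z):=\sum_{a\ne b}\kappa_{|a-b|}\,y_az_b
\]
on sequences indexed by $0,\dots,d$. Expanding $|\varphi_u(e^{\ii\theta})|^2$ shows that $E[\Phi_{\varphi_u}|x|^j]=w_j(0)\|u\|^2+S(u,u)$. We have to prove that
\begin{equation}\label{goal}
S(u,u)\le w_j(1)\sum_au_a(u_a-u_*).
\end{equation}
The right-hand side is nonnegative. For $j=0$ and $j=1$, \eqref{rec} shows that $\kappa_l\le0$ for all $l\ge1$, so \eqref{goal} holds.

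Let $j\ge2$ and put $t_l:=(-1)^lw_{j-2}(l)/4$. Then $|t_l|$ is nonincreasing and $t_1\le0\le t_0$. From $4\cos^2\theta=2+2\cos2\theta$ we get
\begin{equation}\label{second}
\kappa_l=-t_{l-1}+2t_l-t_{l+1}\quad(l\ge1),\qquad w_j(1)=|t_0|+2|t_1|+t_2.
\end{equation}
We estimate $S$ on the indicator sequences $\one_J,\one_K$ of two nonempty intervals of integers.

First suppose that $J\subseteq K$. By \eqref{second}, for every $M\ge0$,
\[
\sum_{l=1}^M\kappa_l=-|t_0|-|t_1|+t_M-t_{M+1}\le0.
\]
For each $a\in J$, the sum of $\kappa_{|a-b|}$ over $b\in K\setminus\{a\}$ consists of two such sums. Hence
\begin{equation}\label{nested}
S(\one_J,\one_K)\le0.
\end{equation}

Next suppose that $J$ lies to the left of $K$, with $r\ge1$ integers between them. Summing \eqref{second} over both intervals gives
\[
S(\one_J,\one_K)=-t_r+t_{r+|J|}+t_{r+|K|}-t_{r+|J|+|K|}\le|t_1|+2|t_2|+|t_3|.
\]
By \eqref{rec}, $t_2=\frac{(j-2)(j-4)}{j(j+2)}\,t_0$. If $j\ne3$, then $t_2\ge0$, and the last bound is at most $|t_0|+2|t_1|+|t_2|=w_j(1)$. If $j=3$, then $(t_1,t_2,t_3)=-t_0(\frac13,\frac1{15},\frac1{35})$, so the bound is less than $t_0$, while $w_3(1)=\frac85t_0$. In both cases
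\begin{equation}\label{apart}
S(\one_J,\one_K)\le w_j(1).
\end{equation}

Now choose an index $c$ with $u_c=u_*$. By convexity, $u$ is nonincreasing up to $c$ and nondecreasing from $c$ on. Thus all the coefficients in the decomposition
\[
u=u_*\one_{[0,d]}+\sum_{a<c}(u_a-u_{a+1})\one_{[0,a]}+\sum_{b>c}(u_b-u_{b-1})\one_{[b,d]}
\]
are nonnegative. The coefficients of the two sums add up to $u_0-u_*$ and $u_d-u_*$, respectively. An interval from the first sum and an interval from the second are separated by $c$. All other pairs of intervals are nested. By \eqref{nested} and \eqref{apart},
\[
S(u,u)\le2w_j(1)(u_0-u_*)(u_d-u_*)\le w_j(1)\sum_a(u_a-u_*)^2.
\]
Since $u_*\ge0$, this implies \eqref{goal}.
\end{proof}

\section{Proof of the main result}

\subsection{The inequality}

The dimension disappears from the problem because the gain \eqref{ratio} survives multiplication of $p$ by a polynomial of any degree.

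\begin{proposition}\label{prop-key}
Let $k\ge2$ and let $p$ be the polynomial of Lemma~\ref{lem-extremal}. For every nonzero real polynomial $g$,
\[
\|(pg)\sh\|^2\ge\Gamma_k\|pg\|^2.
\]
\end{proposition}

\begin{proof}
Put $\Gamma:=\Gamma_k$ and $h:=p\sh$. By the parallelogram identity, the even part of $\Phi_p$ is $\Phi_{\varphi_u}+\Phi_{\varphi_v}$. Lemma~\ref{lem-upper}, applied to $u$ and to $v$, gives
\[
E[\Phi_p|x|^j]\le w_j(0)\|p\|^2+w_j(1)\bigl(\|p\|^2-u_*\sigma(u)-v_*\sigma(v)\bigr).
\]
We have $\Gamma\|p\|^2=\|h\|^2$ by \eqref{ratio}. Moreover, $p(\ii)=\sigma(u)+\ii\sigma(v)$, so \eqref{floor} yields
\[
\Gamma\bigl(u_*\sigma(u)+v_*\sigma(v)\bigr)\ge\sigma(u)^2+\sigma(v)^2=|p(\ii)|^2=|h(\ii)|^2.
\]
Comparing with Lemma~\ref{lem-lower}, we obtain
\begin{equation}\label{absmom}
\Gamma E[\Phi_p|x|^j]\le E[\Phi_h|x|^j],\qquad j\ge0.
\end{equation}

We claim that also
\begin{equation}\label{mom}
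\Gamma\,\bigl|E[\Phi_px^j]\bigr|\le E[\Phi_hx^j],\qquad j\ge0.
\end{equation}
For even $j$ this is \eqref{absmom}. Let $j$ be odd, and let $\eta\ge0$ be the contribution of $x<0$ to $E[\Phi_h|x|^j]$. Then
\[
E[\Phi_hx^j]=E[\Phi_h|x|^j]-2\eta.
\]
By Lemma~\ref{lem-circle}(ii), the contributions of $x<0$ and of $x>0$ to $E[\Phi_p|x|^j]$ are both at least $\eta$. Therefore
\[
\bigl|E[\Phi_px^j]\bigr|\le E[\Phi_p|x|^j]-2\eta.
\]
Since $\Gamma\ge1$, \eqref{mom} follows from \eqref{absmom}.

Finally, write $\Phi_g=\sum_jc_jx^j$ and $\Phi_{g\sh}=\sum_jc'_jx^j$. By Lemma~\ref{lem-circle}(i), $|c_j|\le c'_j$. Hence \eqref{mom} gives
\[
\Gamma\|pg\|^2=\Gamma\sum_jc_jE[\Phi_px^j]\le\sum_jc'_jE[\Phi_hx^j]=\|hg\sh\|^2=\|(pg)\sh\|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-diss}]
The case $k=1$ is trivial, so let $k\ge2$. The polynomials $pg$ with $g\in\cP_{n-k+1}$ form a subspace of $\cP_n$ of dimension $n-k+1$. It has a nonzero element $f$ in common with the span of $k$ orthonormal eigenvectors of $P$ for $\mu_1,\dots,\mu_k$. By Proposition~\ref{prop-key} and Lemma~\ref{lem-reflect}(ii),
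\[
\Gamma_k\mu_1\|f\|^2\le\mu_1\|f\sh\|^2\le\|f\sh\|_P^2\le\|f\|_P^2\le\mu_k\|f\|^2.\qedhere
\]
\end{proof}

This establishes \eqref{decay}.

\subsection{Optimality of the constants}

We first show that nothing was lost in passing to strictly dissipative matrices.

\begin{lemma}\label{lem-realize}
Let $P$ be strictly dissipative of order $n$, and let $X:=P^{-1}$.
\begin{enumerate}
\item[(i)] For every companion matrix $A_0$ of order $n$ there are $t>0$ and $Q_0\succ0$ with
\[
XA_0+A_0\tp X-tXe_ne_n\tp X+Q_0=0.
\]
The companion matrix $A:=A_0-te_ne_n\tp X$ satisfies $XA+A\tp X\prec0$ and is Hurwitz.
\item[(ii)] The matrix $\diag(X,0)$ is a limit of inverses of strictly dissipative matrices of order $n+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{shift} and Finsler's lemma, $W:=te_ne_n\tp-A_0P-PA_0\tp$ is positive definite for large $t$. Take $Q_0:=XWX$. Then $XA+A\tp X=-Q_0-tXe_ne_n\tp X\prec0$, and $A$ is Hurwitz by Lyapunov's theorem.

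(ii) Consider
\[
P':=\begin{bmatrix}P&-te_n\\-te_n\tp&T\end{bmatrix}.
\]
For $f\in\cP_n$ we have
\[
\langle sf,f\rangle_{P'}=\langle sf-f_{n-1}s^n,f\rangle_P-tf_{n-1}^2.
\]
This quadratic form does not depend on $T$. By Finsler's lemma it is negative definite for some large $t$, which we fix. For large $T$ the matrix $P'$ is positive definite, and hence strictly dissipative. As $T\to\infty$, its inverse tends to $\diag(X,0)$.
\end{proof}

Fix $k\le n$. Let $P_k$ be the lossless matrix of order $k$ given by Lemma~\ref{lem-extremal}, with $P_1:=1$. Adding a small positive multiple of a strictly dissipative matrix makes $P_k$ strictly dissipative. Applying Lemma~\ref{lem-realize}(ii) $n-k$ times, we see that
\begin{equation}\label{limit}
X_*:=\diag(P_k^{-1},0)\in\R^{n\times n}
\end{equation}
is a limit of inverses of strictly dissipative matrices. By Lemma~\ref{lem-realize}(i), each of these inverses solves \eqref{lyap} for some Hurwitz companion matrix $A$ and some $Q\succ0$. Since $\lambda_k(X_*)/\lambda_1(X_*)=1/\Gamma_k$, the supremum in Theorem~\ref{main} is $1/\Gamma_k$.

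Finally let $k=n$ and $P:=P_n$, and take any companion matrix $A_0$. By \eqref{shift}, the leading block of order $n-1$ of $A_0P+PA_0\tp$ vanishes. This matrix therefore equals $e_nb\tp+be_n\tp$ for some $b\in\R^n$. The companion matrix $A:=A_0-e_n(b+e_n)\tp P^{-1}$ satisfies
\[
AP+PA\tp=-2e_ne_n\tp.
\]
It is Hurwitz, because $P\succ0$ and $(A,e_n)$ is controllable. Thus $X=P^{-1}$ solves \eqref{lyap} with the rank-one matrix $Q=2Xe_ne_n\tp X$, and it has condition number $\Gamma_n$. The proof of Theorem~\ref{main} is complete.

\begin{remark}
For $k=n=3$, equality holds for $a(s)=s^3+2s^2+2s+1$ and $Q=2qq\tp$ with $q=[1\ 0\ 2]\tp$. The solution is
\[
X=\begin{bmatrix}2&0&1\\0&3&0\\1&0&2\end{bmatrix},
\]
with eigenvalues $3,3,1$.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor-rank}]
The first inequality is trivial for $k\le2$ and follows from \eqref{beck} and \eqref{decay} for $k\ge3$. It implies the bound on the number of large eigenvalues. For the trace, Remark~\ref{rem-values} and \eqref{beck} give
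\[
\sum_{k\ge1}\frac1{\Gamma_k}\le2+\frac13+\frac1{3+2\sqrt2}+\frac3{17}+\sum_{k\ge8}16k\gamma^{1-k}<2.69+0.06<3.\qedhere
\]
\end{proof}

\section{Optimal regulators and transient peaks}\label{sec-reg}

Consider the plant $\dot x=Ax+e_nu$, where $A$ is a companion matrix that need not be Hurwitz, with the cost $\int_0^\infty(x\tp Qx+ru^2)\,dt$. The associated Riccati equation is
\begin{equation}\label{are}
XA+A\tp X-r^{-1}Xe_ne_n\tp X+Q=0.
\end{equation}
A real symmetric solution is \emph{stabilizing} if $A-r^{-1}e_ne_n\tp X$ is Hurwitz.

\begin{theorem}\label{thm-are}
Let $A$ be any companion matrix of order $n$. If $Q\succeq0$, $r>0$, and $X$ is a stabilizing solution of \eqref{are}, then $X$ satisfies \eqref{decay} and the conclusions of Corollary~\ref{cor-rank}. For each fixed $A$ and each $k\le n$,
\[
\sup_{Q\succ0,\ r>0}\frac{\lambda_k(X)}{\lambda_1(X)}=\frac1{\Gamma_k}.
\]
\end{theorem}

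\begin{proof}
The closed-loop matrix $A_c:=A-r^{-1}e_ne_n\tp X$ is a Hurwitz companion matrix, and
\[
XA_c+A_c\tp X=-Q-r^{-1}Xe_ne_n\tp X\preceq0.
\]
Hence Theorem~\ref{main} applies. Conversely, by Lemma~\ref{lem-realize}(i), the inverse of any strictly dissipative matrix is the stabilizing solution of \eqref{are} for the given $A$ and suitable $Q\succ0$ and $r>0$. These inverses approximate the matrix \eqref{limit}.
\end{proof}

Thus, up to an error $\varepsilon\lambda_1(X)\|x\|^2$, the optimal cost $x\tp Xx$ depends on $O(\log(1/\varepsilon))$ linear combinations of the states. This holds whatever the order of the plant and whatever the weights.

The case $k=n$ of Theorem~\ref{main} bears on the peak effect, the transient growth of the free response of a stable system. See \cite{Polyak} for this effect and its dependence on the location of the poles. Let
\[
M_n:=\inf_A\ \sup_{t\ge0}\|e^{At}\|,
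\]
where $A$ ranges over all Hurwitz companion matrices of order $n$ and the norm is the spectral norm. This is the least worst-case peak of a chain of $n$ integrators over all stable pole placements.

\begin{corollary}
For $n\ge2$,
\[
\frac{\sqrt{\Gamma_n}}{2(n-1)}\le M_n\le\sqrt{\Gamma_n}.
\]
Consequently $M_n^{1/n}\to e^{2G/\pi}=1.7916\ldots$
\end{corollary}

\begin{proof}
For Hurwitz $A$, let $K(A)$ be the infimum of $\sqrt{\lambda_1(X)/\lambda_n(X)}$ over all $X\succ0$ with $XA+A\tp X\preceq0$. Allowing complex Hermitian $X$ does not change $K(A)$, since we can take real parts. By Theorem~\ref{main}, the minimum of $K(A)$ over Hurwitz companion matrices of order $n$ is $\sqrt{\Gamma_n}$. Li and Zhou \cite[Theorem~2.4]{LZ} proved that
\[
\sup_{t\ge0}\|e^{At}\|\le K(A)<2(d-1)\sup_{t\ge0}\|e^{At}\|
\]
for every Hurwitz matrix whose minimal polynomial has degree $d\ge2$. For a companion matrix $d=n$, which gives the two bounds. The limit follows from \eqref{beck}.
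\end{proof}

We end by showing that the single input in Theorem~\ref{thm-are} is essential. Let $N_n$ be the companion matrix of $s^n$.

\begin{proposition}
Let $k\ge2$ and $\varepsilon>0$. There is an integer $n$ with the following property. Consider the two chains of integrators given by $F:=\diag(N_n,N_k)$ and $B:=[e_n\ \ e_{n+k}]$. For some $Q\succ0$ and $r>0$, the stabilizing solution of
\[
XF+F\tp X-r^{-1}XBB\tp X+Q=0
\]
satisfies $\lambda_k(X)\ge(1-\varepsilon)\lambda_1(X)$.
\end{proposition}

\begin{proof}
Let $\psi(x):=C\max\{-x,0\}$. For large $C$, the quadratic form $f\mapsto E[x(1+\psi)\Phi_f]$ is negative definite on $\cP_{k-1}$. It remains so if $\psi$ is replaced by a polynomial that is positive and uniformly close enough to $\psi$ on $[-1,1]$. By the Fej\'er--Riesz theorem, this polynomial equals $\Phi_q$ for some real polynomial $q$. In terms of the Euclidean inner product of coefficients, we obtain
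\begin{equation}\label{weight}
\langle sf,f\rangle+\langle sqf,qf\rangle<0,\qquad 0\ne f\in\cP_{k-1}.
\end{equation}

Put $n:=k+\deg q$ and choose a strictly dissipative $P_0$ of order $n$. For $T>0$, define a positive definite matrix $P$ on $\cP_n\times\cP_k$ by
\[
\|(g,f)\|_P^2:=T\|g-qf\|_{P_0}^2+\|qf\|^2+\|f\|^2.
\]
On $\ker B\tp=\cP_{n-1}\times\cP_{k-1}$ the matrix $F\tp$ acts as multiplication by $s$. By \eqref{weight} and the choice of $P_0$, the matrix $FP+PF\tp$ is negative definite on this subspace. The proof of Lemma~\ref{lem-realize}(i), with $BB\tp$ in place of $e_ne_n\tp$, shows that $X:=P^{-1}$ is the stabilizing solution for some $Q\succ0$ and $r>0$.

As $T\to\infty$, the $k$ smallest eigenvalues of $P$ tend to the eigenvalues of its compression to the subspace $\{(qf,f):f\in\cP_k\}$. On this subspace $\|\cdot\|_P$ is the Euclidean norm. Hence $\lambda_1(X),\dots,\lambda_k(X)$ all tend to $1$.
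\end{proof}

\begin{remark}
Continuous time is also essential. The matrix $N_n$ is Schur stable, and the solution of $X-N_n\tp XN_n=e_1e_1\tp$ is $X=I$.
\end{remark}

\section{Conclusion}

For the continuous-time Lyapunov equation with a real Hurwitz companion matrix and semidefinite forcing, we have found the exact worst case of each ratio $\lambda_k(X)/\lambda_1(X)$. It is the reciprocal of the least condition number of a positive definite Hankel matrix of order $k$, and it does not depend on the order of the equation. The same constants are sharp for the optimal regulator of each single-input plant in controller form.

Entrywise nonnegativity and eigenvalue decay have a common cause. Reflecting the zeros of a polynomial into the left half-plane does not increase its norm in the metric $X^{-1}$, and it produces a majorant of its coefficients. The existence of this majorant gives Fortuna's conjecture. Its size on the multiples of one extremal polynomial gives the decay.

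Two questions are left open. The inequality \eqref{decay} holds in particular when $A$ has real spectrum, the case treated in \cite{Ferrante}, but we have not determined the best constants under that restriction. Also, our constants are optimal for one index $k$ at a time. It would be interesting to describe the whole set of possible spectra of $X$, and with it the best constant in the trace bound.

\end{document}
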